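# Minimax Regret for Exponential Family Reinforcement Learning via Corrected Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with known bounded rewards and exponential family transitions, parameterized by an unknown $d_\psi\times d_\phi$ matrix. The SMRL algorithm of Li et al. has regret $\tilde O(d_\phi d_\psi\sqrt{H^3T})$, where $H$ is the horizon and $T$ is the number of interactions. We give an algorithm with regret $\tilde O(d_\phi\sqrt{HT}+d_\phi^2d_\psi H)$, again suppressing scale parameters. Its leading term has no polynomial dependence on $d_\psi$, and we prove a matching lower bound. The bounds also match in the condition number $\rho$ of the family: when $\rho\le d_\psi$ and $T$ is large, the minimax regret is $\tilde\Theta(d_\phi\sqrt{\rho HT})$.

## 1 Introduction

Exponential families are one of the few nonlinear transition models for which reinforcement learning (RL) has a regret theory. In the model of Chowdhury et al. [7],

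$$
\mathbb P_{W_0}(s'\mid s,a)=q(s')\exp\big(\langle\psi(s'),W_0\phi(s,a)\rangle-Z(W_0\phi(s,a))\big),\tag{1}
$$

and only $W_0\in\mathbb R^{d_\psi\times d_\phi}$ is unknown. Li et al. [17] estimate $W_0$ by score matching and obtain regret $\tilde O(d_\phi d_\psi\sqrt{H^3T})$. They leave open whether the dependence on the two dimensions can be improved.

The general analysis of Wang et al. [20] reduces the dependence on $H$, but its leading term still pays for the entropy of all $d_\phi d_\psi$ parameters. Even for Gaussian dynamics, the bound of Kakade et al. [13] has $d_\psi$ in its leading term, and those authors ask for sharp lower bounds. This raises the question:

> *What is the optimal regret for model (1), and must its leading term grow with the number of parameters?*

We prove the following.

- **Concentration (Theorem 1).** Score matching, followed by a Newton correction and a ridge regression, estimates the expected optimal next-state value with a confidence radius of order $\sqrt{d_\phi}$. The radius for the whole parameter is of order $\sqrt{d_\phi d_\psi}$.
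- **Upper bound (Theorem 2).** The resulting algorithm has regret $\tilde O(d_\phi\sqrt{\rho\,\mathrm{Var}_K})$, plus a term that is polylogarithmic in $T$. Here $\rho$ is a condition number of the Fisher information, and $\mathrm{Var}_K\le HT/4$ is the total variance of the returns.
- **Lower bound (Theorem 3).** Every algorithm has regret $\Omega(d_\phi\sqrt{\min\{\rho,d_\psi\}HT})$ on some instance.

The leading term improves on [17] by a factor $d_\psi H$. It improves on what [20] gives for this model by a factor $\sqrt{d_\psi}$. Section 5 makes these comparisons, and Appendix A credits the techniques we use.

**Notation.** We write $\|x\|_A^2=x^\top Ax$. For a distribution $P$, the mean and standard deviation of $f$ are $Pf$ and $\mathrm{sd}_P(f)$. A random vector $X$ is $B$-subgaussian if $\log\mathbb Ee^{\langle x,X-\mathbb EX\rangle}\le B\|x\|^2/2$ for all $x$. The letter $c$ denotes positive absolute constants.

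## 2 Problem statement

The agent plays $K$ episodes of length $H$, and $T=KH\ge2$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known. In episode $k$ an adversary, who may use the history, selects $s_1^k$. The agent then selects a policy $\pi^k$.

Let $V_h^\pi$ and $V_h^\star$ be the value of $\pi$ and the optimal value in the true MDP, with $V^\pi_{H+1}=V^\star_{H+1}=0$. As usual, we assume that maxima over actions are attained by measurable policies. The regret and the total variance are

$$
\mathcal R(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k),\qquad
\mathrm{Var}_K=\sum_{k=1}^K\mathrm{Var}^{\pi^k}\Big[\sum_{h=1}^Hr(s_h,a_h)\,\Big|\,s_1=s_1^k\Big]\le\frac{HT}4 .
$$

### 2.1 Exponential family transitions

Let $P_\eta$ have density $q\exp(\langle\eta,\psi\rangle-Z(\eta))$. Under $P_\eta$, the vector $\psi$ has mean $\mu(\eta)=\nabla Z(\eta)$ and covariance $\Sigma(\eta)=\nabla^2Z(\eta)$. The true transition from $(s,a)$ has natural parameter $\eta_{sa}=W_0\phi(s,a)$. The agent knows $q,\psi,\phi$ and bounds $\|W_0\|_F\le B_\star$ and $\|\phi(s,a)\|\le B_\phi$.

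### 2.2 Relationship to nonlinear dynamical systems

A nonlinear dynamical system (nonLDS) evolves as $s'=W_0\phi(s,a)+\epsilon$, where $\epsilon$ is Gaussian with known nonsingular covariance. After the state is whitened, this is (1) with $\psi(s')=s'$ and $\Sigma\equiv I$. In this case $d_\psi$ is the state dimension $d_s$.

## 3 Model estimation via corrected score matching

### 3.1 Background on score matching

Define

$$
C(s')=\sum_{i=1}^{d_s}\partial_i\psi(s')\,\partial_i\psi(s')^\top,\qquad
\xi(s')=\sum_{i=1}^{d_s}\big(\partial_i\log q(s')\,\partial_i\psi(s')+\partial_i^2\psi(s')\big).
$$

Our two assumptions follow [17]. The first permits integration by parts.

**Assumption 1 (Regularity).** The set $\mathcal S\subseteq\mathbb R^{d_s}$ is open with piecewise smooth boundary. The function $q>0$ is $C^1$, and $\psi$ is $C^2$ up to the boundary. For each true transition density $p$:

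- $p\,\partial_i\psi$ vanishes at the boundary and is $o(\|s'\|^{1-d_s})$ at infinity;
- $\|\partial_i\psi\|^2$, $\|\partial_i^2\psi\|$ and $\|\partial_i\psi\|\,|\partial_i\log q|$ are $p$-integrable.

**Assumption 2 (Scaling).** For every $(s,a)$, with $s'\sim P_{\eta_{sa}}$:

- **(A)** $\xi(s')$ is $B_\psi$-subgaussian.
- **(B)** $C(s')\eta_{sa}$ is $B_c$-subgaussian.
- **(C)** $C\succeq\alpha_1I$ on $\mathcal S$, where $\alpha_1>0$.
- **(D)** $Z(\eta)<\infty$ and $\Sigma(\eta)\preceq\kappa I$ whenever $\|\eta-\eta_{sa}\|<3/\sqrt\kappa$.

Li et al. state (D) at $W_0$ only. Their regret proof, through its KL divergence lemma, uses it at every $W$, which is how [7] assumes it. We need it only near the truth. We do not need their upper bound $C\preceq\alpha_2I$.

Put $\sigma=\sqrt{B_\psi}+\sqrt{B_c}$ and $\bar\rho=\kappa\sigma^2/\alpha_1^2$.

**Lemma 1.** *Under $P_{\eta_{sa}}$, the residual $\Delta=\xi(s')+C(s')\eta_{sa}$ is centered and $\sigma^2$-subgaussian. Moreover, $\Sigma(\eta_{sa})\succeq(\kappa/\bar\rho)I$.*

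Let $\rho\in[1,\bar\rho]$ be any known number such that $\Sigma(\eta_{sa})\succeq(\kappa/\rho)I$ for all $(s,a)$. By Lemma 1, the choice $\rho=\bar\rho$ is always valid, so this is no additional assumption. For the nonLDS, $\rho=\bar\rho=1$.

Replacing $(\psi,W_0)$ by $(\psi/\sqrt\kappa,\sqrt\kappa W_0)$ preserves the model, $\rho$, $\bar\rho$ and $B:=\sqrt\kappa B_\star B_\phi$. **From now on, $\kappa=1$.** For $\delta\in(0,1)$, set $\lambda=B_\star^{-2}$ and

$$
\iota=\log\frac{10Td_\psi(1+B)}\delta,\qquad
D=9\bar\rho\,d_\phi d_\psi\iota^2,\qquad
\beta=52\sqrt{\rho d_\phi\iota},\qquad
\Gamma=1024\rho D .
$$

Note that $\beta^2\le\Gamma$.

Number the transitions $(s_t,a_t,s_t')$ consecutively. Write $\phi_t=\phi(s_t,a_t)$, $\eta_t=W_0\phi_t$, $C_t=C(s'_t)$ and $\xi_t=\xi(s'_t)$. The score matching estimator [12, 17] is the solution of a ridge problem:

$$
\hat W_t=\arg\min_W\sum_{i<t}\Big(\tfrac12\|W\phi_i\|_{C_i}^2+\langle\xi_i,W\phi_i\rangle\Big)+\frac{\alpha_1\lambda}2\|W\|_F^2 .\tag{2}
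$$

### 3.2 The correction

The design matrix in (2) is $\sum_i\phi_i\phi_i^\top\otimes C_i$. It mixes the rows of $W$ in a data-dependent way, which obstructs a bound on the error in a single output direction. We therefore use $\hat\eta_t=\hat W_t\phi_t$ only as a pilot estimate, and form the *working response*

$$
y_t=\hat\eta_t+\Sigma(\hat\eta_t)^{-1}\big(\psi(s_t')-\mu(\hat\eta_t)\big).\tag{3}
$$

Its conditional mean is $W_0\phi_t$, up to a bias that is quadratic in the pilot error. Regressing $y_t$ on $\phi_t$ treats every output direction separately.

To control the bias, we sort the data into $J=\lceil\log_4T\rceil$ layers, weighted as in [22]. At the start of episode $k$, layer $j$ holds an index set $I_{j,k}$, which is empty for $k=1$. Let

$$
\Lambda_{j,k}=\lambda I+\sum_{t\in I_{j,k}}w_t\phi_t\phi_t^\top .
$$

The *level* $\ell_k(s,a)$ is the largest $\ell\in\{0,\dots,J\}$ such that $\|\phi(s,a)\|_{\Lambda_{j,k}^{-1}}\le2^{-j}$ for all $1\le j\le\ell$. Put $z_k(s,a)=2^{-\ell_k(s,a)}$.

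A transition in episode $k$ with level $j-1<J$ joins layer $j$, with weight

$$
w_t=4^{-j}\big/\|\phi_t\|^2_{\Lambda_{j,k}^{-1}}<1 .\tag{4}
$$

Transitions of level $J$ join no layer.

Layer $j$ is *active* if $4^j>\Gamma$. Working responses are needed only in active layers, where we set

$$
\tilde W_{j,k}=\Big(\sum_{t\in I_{j,k}}w_ty_t\phi_t^\top\Big)\Lambda_{j,k}^{-1}.\tag{5}
$$

A pair $(s,a)$ is *known* if $\Gamma z_k(s,a)^2<1$. For a known pair, the fitted transition is $\tilde P=P_{\tilde\eta}$, where $\tilde\eta=\tilde W_{\ell_k(s,a),k}\,\phi(s,a)$.

If an estimate used here falls outside the interior of the domain of $Z$, the algorithm uses any fixed default. This never happens on the event constructed in the proof of the next theorem.

### 3.3 Concentration guarantee

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta/2$. For all $k\le K$, $h\le H$ and all pairs $(s,a)$ known in episode $k$, writing $z=z_k(s,a)$ and $P=P_{\eta_{sa}}$,*

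$$
\|\tilde\eta-\eta_{sa}\|\le\sqrt\Gamma\,z,\tag{6}
$$

$$
|(\tilde P-P)V^\star_{h+1}|\le\beta z\,\mathrm{sd}_P(V^\star_{h+1})+\tfrac12H\Gamma z^2 .\tag{7}
$$

The radius $\beta$ depends on $d_\psi$ only logarithmically, for the following reason. To first order, the left side of (7) is the estimation error in the single direction $\mathrm{Cov}_P(\psi,V_{h+1}^\star)\in\mathbb R^{d_\psi}$. This direction is unknown, but it is a *deterministic Lipschitz function of $\phi(s,a)$*. The set of all such directions therefore has metric entropy $\tilde O(d_\phi)$. The proof is in Appendix B.

## 4 Algorithm and main result

### 4.1 Algorithm specification

For a known pair and a function $V:\mathcal S\to[0,H]$, define

$$
\mathrm{bonus}(V)=\beta z\max\{\mathrm{sd}_{\tilde P}(V),\,H\beta z\}+H\Gamma z^2 .
$$

**Algorithm 1 (Corrected SMRL).** For $k=1,\dots,K$:

1. Compute (5) for each active layer.
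2. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, set
$$
Q_h^k(s,a)=\begin{cases}\min\{H,\ r(s,a)+\tilde PV^k_{h+1}+\mathrm{bonus}(V_{h+1}^k)\}&\text{if $(s,a)$ is known},\\ H&\text{otherwise},\end{cases}
$$
and $V_h^k(s)=\max_aQ_h^k(s,a)$.
3. Run a deterministic greedy policy $\pi^k$ from $s_1^k$.
4. Process the new transitions in order. Assign each to its layer by (4), compute (3) if that layer is active, and then update (2).

### 4.2 Computational complexity

The estimators (2) and (5) are solutions of linear systems, and no likelihood is maximized. Planning is one backward pass in a single fitted model, whereas SMRL optimizes jointly over policies and models.

The correction (3) needs the mean and covariance of $\psi$ under one fitted density per transition, which SMRL's estimator does not. These are integrals of the same kind as those in a Bellman backup. We assume that all such integrals, and the maxima over actions, are computed exactly. We do not claim a polynomial running time for general state spaces.

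### 4.3 Regret guarantee

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathcal R(K)\le c\,d_\phi\sqrt{\rho\,\mathrm{Var}_K\,\iota^3}+c\,\rho\bar\rho\,d_\phi^2d_\psi H\iota^4 .
$$

*In particular, $\mathcal R(K)=\tilde O\big(d_\phi\sqrt{\rho HT}+\rho\bar\rho\,d_\phi^2d_\psi H\big)$.*

**Theorem 3 (Lower bound).** *Let $d_\phi\ge5$, $d_\psi\ge1$, $H\ge2$ and $\rho\ge1$. Put $m=\min\{\lfloor\rho\rfloor,d_\psi\}$, and let $K\ge md_\phi^2$. There is a family of instances, differing only in $W_0$, with these properties:*

- *Assumptions 1 and 2 hold with $\kappa=\alpha_1=1$ and $\bar\rho=\rho$, and $B\le\mathrm{poly}(d_\phi,\rho,H)$.*
- *Every algorithm has $\mathbb E\,\mathcal R(K)\ge c\,d_\phi\sqrt{mHT}$ on some member of the family.*

*For $\rho=1$, the instances are nonLDS with a fixed initial state.*

The proofs are in Appendices C and D.

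Take $\delta=1/T$, $\rho=\bar\rho\le d_\psi$ and $K\ge\rho^3d_\phi^2d_\psi^2$. The two theorems then show that the minimax regret is

$$
\tilde\Theta\big(d_\phi\sqrt{\rho HT}\big).
$$

The improvement over SMRL in dimension and horizon does not require large $T$. Since $\mathcal R(K)\le T$ and $\min\{T,xH\}\le\sqrt{xHT}$, Theorem 2 gives $\tilde O(\bar\rho\,d_\phi\sqrt{d_\psi HT})$ for every $T$.

## 5 Comparison with prior guarantees

### 5.1 Exponential family transitions

The table omits logarithms and scale parameters.

| Result | Regret |
|---|---|
| Exp-UCRL [7], SMRL [17] | $d_\phi d_\psi\sqrt{H^3T}$ |
| BEF-RLSVI [19] | $(d_\phi d_\psi)^{3/2}\sqrt{H^2T}$ |
| O-MBRL [20], read as below | $d_\phi\sqrt{d_\psi HT}+d_\phi^2d_\psi H$ |
| **Theorem 2** | $d_\phi\sqrt{HT}+d_\phi^2d_\psi H$ |
| **Theorem 3** (lower bound) | $d_\phi\sqrt{HT}$ |

In our normalization, Wang et al. [20] prove the bound $\tilde O(\sqrt{d_E\log N\cdot\mathrm{Var}_K}+Hd_E\log N)$. Here $d_E$ is an eluder dimension and $N$ is a bracketing number of the model class. Their row is our own substitution of $\log N\approx d_\phi d_\psi$ and the favorable value $d_E\approx d_\phi$. Theorem 2 keeps their adaptivity to variance and removes $\sqrt{d_\psi}$ from the leading term.

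The likelihood-based methods have a wider scope than ours, since they need no differentiable structure on $\mathcal S$.

### 5.2 The nonLDS

For a nonLDS, (3) reduces to $y_t=s'_t$. The pilot is then unnecessary, and the additive term shrinks.

**Proposition 4.** *For a nonLDS, run Algorithm 1 with $D=36(d_\phi+d_s)\iota$. With probability at least $1-\delta$,*

$$
\mathcal R(K)=\tilde O\big(d_\phi\sqrt{\mathrm{Var}_K}+d_\phi(d_\phi+d_s)H\big).
$$

For a fixed bounded reward, this improves the bound $\tilde O(\sqrt{d_\phi(d_\phi+d_s+H)H^2T})$ of LC$^3$ [13]. That algorithm also handles changing and unbounded costs, which we do not consider. By Theorem 3, the rate $d_\phi\sqrt{HT}$ is optimal in every state dimension.

## 6 Conclusion

The leading term of the optimal regret for model (1) is governed by $d_\phi$ and the conditioning of the family. For well-conditioned families, the remaining parameters contribute only an additive cost. Three questions remain.

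- *Poor conditioning.* When $\rho\gg d_\psi$, our bounds differ by a factor $\sqrt{\rho/d_\psi}$.
- *The additive term.* We do not know the optimal order of the term $d_\phi^2d_\psi H$.
- *Other state spaces.* Score matching enters only through Lemmas 1 and 3. Another pilot with the guarantee of Lemma 3 could replace it.

## Appendix A. Related work

Minimax rates are known for tabular MDPs [4], linear mixture MDPs [23], linear MDPs [11] and multinomial logistic MDPs [5]. In the parametric models of [5, 23], the rate is linear in the number of parameters. Our smaller rate uses the matrix structure of (1).

The planning analysis builds on tabular RL. Azar et al. [4] use sharp concentration only for $V^\star$ and treat the remaining error as a lower-order term. He et al. [11] do likewise for linear MDPs. The monotone bonus is due to Zhang et al. [21], and self-bounding variance arguments like ours appear in [20, 24].

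On the estimation side, (3) is the working response of Fisher scoring [18], used in the manner of Le Cam's one-step estimator. Correcting an estimator with predictable weights is the idea behind online debiasing [10, 14]. The layers originate in [3, 8], and the weights (4) are those of [22]. Lemma 3 follows the quadratic-form recursion of [9, 15], and Lemma 5 is a self-normalized bound of the type in [1, 22].

The lower bound combines the hypercube argument for linear bandits [16, Ch. 24] with persistent states, as in [23].

Our contributions are the reduction of (1) to a regression with controlled bias, the covering of the value directions through $\phi$, and the construction that forces the factor $\sqrt\rho$.

## Appendix B. Estimation details

Let $\mathcal F_t$ contain the history up to and including $(s_t,a_t)$. The pilot $\hat\eta_t$, the layer of $t$ and the weight $w_t$ are all $\mathcal F_t$-measurable.

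We use Ville's inequality in the following form. Suppose $Y_t$ is $\mathcal F_{t+1}$-measurable, $c_t$ is $\mathcal F_t$-measurable, and $\log\mathbb E[e^{Y_t}\mid\mathcal F_t]\le c_t$. Then with probability at least $1-e^{-x}$, we have $\sum_{t\le n}(Y_t-c_t)\le x$ for all $n$.

Let $G_t=\lambda I+\sum_{i<t}\phi_i\phi_i^\top$ and $u_t=\|\phi_t\|_{G_t^{-1}}$. We have $J\le\iota$ and

$$
\log\det(\Lambda_{j,k}/\lambda)\le\log\det(G_{T+1}/\lambda)\le d_\phi\log(1+TB^2)\le2d_\phi\iota .\tag{8}
$$

### B.1 Proof of Lemma 1

Fix a unit vector $x$. Let $X=\langle x,\psi(s')\rangle$, and let $p$ be the density of $s'$. Take a bounded $C^1$ function $f$ with bounded derivative. By Assumption 1, the divergence of $p\,f(X)\nabla X$ integrates to zero. That is,

$$
\mathbb E[f'(X)\,x^\top Cx]=-\mathbb E[f(X)\langle x,\Delta\rangle].
$$

Taking $f=1$ gives $\mathbb E\Delta=0$. Hölder's inequality with (A) and (B) then shows that $\Delta$ is $\sigma^2$-subgaussian.

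Now take $f(u)=n\tanh((u-\mathbb EX)/n)$. By (C) and Cauchy–Schwarz, $\alpha_1\mathbb Ef'(X)\le\sigma\,\mathrm{sd}(X)$. Letting $n\to\infty$ gives $\mathrm{sd}(X)\ge\alpha_1/\sigma$. ∎

### B.2 Local smoothness

**Lemma 2.** *Fix $\eta_0=\eta_{sa}$ and $f:\mathcal S\to[0,H]$, and let $F(\eta)=P_\eta f$. On the ball $\|\eta-\eta_0\|\le1$:*

1. *$\|\nabla F(\eta)\|\le\mathrm{sd}_{P_\eta}(f)\le H/2$ and $\|\nabla^2F(\eta)\|\le2H$.*
2. *The map $\eta\mapsto\mathrm{sd}_{P_\eta}(f)$ is $H/2$-Lipschitz.*
3. *$|\nabla^3Z(\eta)[x,v,v']|\le4\|x\|_{\Sigma(\eta)}\|v\|\|v'\|$.*
4. *If $\|\eta-\eta_0\|\le1/(4\sqrt\rho)$, then $\frac12\|x\|_{\Sigma(\eta_0)}\le\|x\|_{\Sigma(\eta)}\le\frac32\|x\|_{\Sigma(\eta_0)}$ for all $x$.*

*Proof.* Take expectations under $P_\eta$. Put $\bar f=f-F(\eta)$ and $X_v=\langle v,\psi-\mu(\eta)\rangle$. For a unit vector $v$, (D) gives $\mathbb EX_v^2\le1$ and $\mathbb Ee^{\pm X_v}\le e^{1/2}$. Hence

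$$
\mathbb EX_v^4\le24(\mathbb E\cosh X_v-1)\le16 .
$$

Differentiation under the integral gives

$$
\partial_vF=\mathbb E[\bar fX_v],\qquad
\partial_v\partial_{v'}F=\mathbb E[\bar fX_vX_{v'}],
$$

$$
\partial_v\mathrm{Var}(f)=\mathbb E[\bar f^2X_v],\qquad
\nabla^3Z[x,v,v']=\mathbb E[X_xX_vX_{v'}].
$$

Hölder's inequality proves parts 1 and 3. It also gives $|\partial_v\mathrm{Var}(f)|\le H\,\mathrm{sd}(f)\|v\|$, which proves part 2.

By part 3, the map $\eta\mapsto\|x\|_{\Sigma(\eta)}$ has Lipschitz constant at most $2\|x\|\le2\sqrt\rho\,\|x\|_{\Sigma(\eta_0)}$. This proves part 4. ∎

### B.3 The pilot

We need a cumulative error bound as well as the usual pointwise one. Let $v_t=\eta_t-\hat\eta_t$.

**Lemma 3.** *With probability at least $1-3\delta/10$,*

$$
\|v_t\|^2\le Du_t^2\quad\text{for all }t\le T,\qquad\text{and}\qquad\sum_{t\le T}\frac{\|v_t\|^2}{1+u_t^2}\le2D .
$$

*Proof.* Let $\Phi_t=\phi_t\otimes I$ and $\Delta_t=\xi_t+C_t\eta_t$. Define

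$$
A_t=\alpha_1\lambda I+\sum_{i<t}\Phi_iC_i\Phi_i^\top,\qquad
m_t=\alpha_1\lambda\,\mathrm{vec}(W_0)+\sum_{i<t}\Phi_i\Delta_i,\qquad
R_t=\|m_t\|^2_{A_t^{-1}} .
$$

The normal equations for (2) give $\mathrm{vec}(W_0-\hat W_t)=A_t^{-1}m_t$, so $v_t=\Phi_t^\top A_t^{-1}m_t$.

Put $L_t=\alpha_1\Phi_t^\top A_t^{-1}\Phi_t$ and $N_t=(I+L_t)^{-1}$. Both are $\mathcal F_t$-measurable. By (C), $A_t\succeq\alpha_1G_t\otimes I$. Therefore $L_t\preceq u_t^2I$ and $\|v_t\|^2\le u_t^2R_t/\alpha_1$.

Also by (C), $A_{t+1}\succeq A_t+\alpha_1\Phi_t\Phi_t^\top$. The Woodbury identity for the matrix on the right gives

$$
R_{t+1}\le R_t-\alpha_1\|v_t\|^2_{N_t}+2\langle\Delta_t,N_tv_t\rangle+\alpha_1^{-1}\|\Delta_t\|^2_{I-N_t}.\tag{9}
$$

Apply Ville's inequality to $Y_t=\frac{\alpha_1}{2\sigma^2}\langle\Delta_t,N_tv_t\rangle$, and use $N_t^2\preceq N_t$. Except with probability $\delta/10$, for all $n$,

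$$
2\sum_{t\le n}\langle\Delta_t,N_tv_t\rangle\le\frac{\alpha_1}2\sum_{t\le n}\|v_t\|_{N_t}^2+\frac{4\sigma^2\iota}{\alpha_1}.
$$

A union bound over coordinates and times gives $\max_t\|\Delta_t\|^2\le2\sigma^2d_\psi\iota$, except with probability $\delta/5$. Furthermore, $\|I-N_t\|\le\log(1+u_t^2)$, and these logarithms sum to at most $2d_\phi\iota$ by (8). Summing (9) and using $R_1\le\alpha_1$, we obtain

$$
\frac{R_{n+1}}{\alpha_1}+\frac12\sum_{t\le n}\|v_t\|^2_{N_t}\le1+4\bar\rho\iota+4\bar\rho\,d_\phi d_\psi\iota^2\le D .
$$

Since $N_t\succeq(1+u_t^2)^{-1}I$, both claims follow. ∎

### B.4 The working responses

Call $t$ *accurate* if $\|v_t\|\le1/(4\sqrt\rho)$. This event belongs to $\mathcal F_t$. For accurate $t$, set

$$
\varepsilon_t=\Sigma(\hat\eta_t)^{-1}\big(\psi(s'_t)-\mu(\eta_t)\big).
$$

Otherwise set $\varepsilon_t=0$.

**Lemma 4.** *If $t$ is accurate, then $y_t=\eta_t+\varepsilon_t+b_t$ with $\|b_t\|\le12\sqrt\rho\,\|v_t\|^2$. For every $t$, every unit vector $g$ and every $|a|\le a_0:=1/(16\rho^{3/2})$,*

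$$
\log\mathbb E[e^{a\langle g,\varepsilon_t\rangle}\mid\mathcal F_t]\le18\rho a^2 .
$$

*Proof.* We may assume that $t$ is accurate. Let $x=\Sigma(\hat\eta_t)^{-1}g$. By Lemma 2(4), $\Sigma(\hat\eta_t)\succeq I/(4\rho)$. Hence $\|x\|\le4\rho$ and $\|x\|_{\Sigma(\hat\eta_t)}\le2\sqrt\rho$. Using Lemma 2(4) again,

$$
\|x\|_{\Sigma(\eta)}\le6\sqrt\rho\qquad\text{whenever }\|\eta-\eta_t\|\le1/(4\sqrt\rho).
$$

By (3), $\langle g,b_t\rangle=\langle x,\mu(\eta_t)-\mu(\hat\eta_t)-\Sigma(\hat\eta_t)v_t\rangle$. Taylor's theorem and Lemma 2(3) bound this by $\frac12\cdot4\cdot6\sqrt\rho\,\|v_t\|^2$.

The log moment generating function equals $Z(\eta_t+ax)-Z(\eta_t)-a\langle x,\mu(\eta_t)\rangle$. Since $\|ax\|\le1/(4\sqrt\rho)$, Taylor's theorem bounds it by $\frac12a^2\cdot36\rho$. ∎

Suppose that the event of Lemma 3 holds and that $t$ joins an active layer $j$ during episode $k'$. Then $j\ge2$, the level of $t$ is $j-1$, and $G_t\succeq\Lambda_{j-1,k'}$. Thus $u_t\le2^{1-j}\le1$, and

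$$
\|v_t\|^2\le4D\,4^{-j}<4D/\Gamma<1/(16\rho).
$$

So $t$ is accurate. Using both parts of Lemma 3, for every active $j$ and every $k$,

$$
\sum_{t\in I_{j,k}}\|b_t\|^2\le144\rho\cdot4D\,4^{-j}\cdot4D=\big(48\sqrt\rho\,D\,2^{-j}\big)^2 .\tag{10}
$$

**Lemma 5.** *Fix a unit vector $g$ and an active layer $j$. With probability at least $1-e^{-3d_\phi\iota}$, for all $k$,*

$$
\Big\|\sum_{t\in I_{j,k}}w_t\langle g,\varepsilon_t\rangle\phi_t\Big\|_{\Lambda_{j,k}^{-1}}\le51\sqrt{\rho d_\phi\iota}.
$$

*Proof.* Let $\theta_0=\frac13\sqrt{d_\phi\iota/\rho}$. Cover the ball of radius $\theta_0/\sqrt\lambda$ in $\mathbb R^{d_\phi}$ at resolution $\theta_0/\big(2\sqrt{\lambda+TB_\phi^2}\big)$. This takes at most $(1+4\sqrt{1+TB^2})^{d_\phi}\le e^{d_\phi\iota}$ points.

For a point $\theta$ of the net, let $a_t=w_t\langle\theta,\phi_t\rangle$ if $t$ joins layer $j$ and this number has absolute value at most $a_0$. Otherwise let $a_t=0$. By Lemma 4, Ville's inequality and a union bound, with the stated probability,

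$$
\sum_{t\le n}a_t\langle g,\varepsilon_t\rangle\le18\rho\sum_{t\le n}a_t^2+4d_\phi\iota\qquad\text{for all $n$ and all $\theta$ in the net.}
$$

Fix $k$ and write $\Lambda=\Lambda_{j,k}$. Let $m$ be the sum in the statement, which we may assume is nonzero. The vector $\theta^*=\theta_0\Lambda^{-1}m/\|m\|_{\Lambda^{-1}}$ lies in the ball, so some point $\theta$ of the net has $\|\theta-\theta^*\|_\Lambda\le\theta_0/2$. For this point,

$$
\langle\theta,m\rangle\ge\tfrac12\theta_0\|m\|_{\Lambda^{-1}},\qquad\|\theta\|_\Lambda\le\tfrac32\theta_0 .
$$

For $t\in I_{j,k}$, (4) and the monotonicity of $\Lambda_{j,k}$ in $k$ give $w_t\|\phi_t\|_{\Lambda^{-1}}\le2^{-j}$. Hence

$$
|w_t\langle\theta,\phi_t\rangle|\le\tfrac32\theta_02^{-j}\le a_0,
$$

because $4^j>\Gamma\ge64\rho^2d_\phi\iota$. So no term is truncated.

Take $n=(k-1)H$. Then $\sum_{t\le n}a_t^2\le\|\theta\|_\Lambda^2$, and

$$
\tfrac12\theta_0\|m\|_{\Lambda^{-1}}\le18\rho\cdot\tfrac94\theta_0^2+4d_\phi\iota=8.5\,d_\phi\iota .
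$$

This is the claim. ∎

### B.5 Proof of Theorem 1

**The directions.** Let $F_h(\eta)=P_\eta V^\star_{h+1}$. Let $\mathcal N$ be a maximal $(2^{-J}/B_\star)$-separated subset of the feature set $\{\phi(s,a)\}$. Then $|\mathcal N|\le(1+4B\sqrt T)^{d_\phi}\le e^{d_\phi\iota}$.

Let $\mathcal G$ consist of the standard basis of $\mathbb R^{d_\psi}$ and the normalizations of the nonzero vectors $\nabla F_h(W_0\phi')$, for $h\le H$ and $\phi'\in\mathcal N$. This set is deterministic, and $|\mathcal G|\le2Td_\psi e^{d_\phi\iota}$.

Lemma 5 therefore holds for all $g\in\mathcal G$ and all active layers, except with probability $2Td_\psi Je^{-2d_\phi\iota}\le\delta/5$. We work on the intersection of this event with that of Lemma 3. It has probability at least $1-\delta/2$.

**Proof of (6).** Fix a known pair with feature $\phi$ and level $j$. Write $\Lambda=\Lambda_{j,k}$, so that $\|\phi\|_{\Lambda^{-1}}\le z=2^{-j}$. By (5), $\tilde\eta-\eta_{sa}=e'+e''$, where

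$$
e'=\Big(\sum_{t\in I_{j,k}}w_t\varepsilon_t\phi_t^\top-\lambda W_0\Big)\Lambda^{-1}\phi,\qquad
e''=\sum_{t\in I_{j,k}}w_tb_t\phi_t^\top\Lambda^{-1}\phi .
$$

Lemma 5 and $\|\lambda W_0\Lambda^{-1}\phi\|\le z$ give

$$
|\langle g,e'\rangle|\le\beta z\quad\text{for all }g\in\mathcal G,\qquad\qquad\|e'\|\le17.5\sqrt D\,z .\tag{11}
$$

The second bound uses the basis vectors and $\sqrt{d_\psi}\,\beta\le17.5\sqrt D$.

By Cauchy–Schwarz, (10) and $z<\Gamma^{-1/2}$,

$$
\|e''\|\le48\sqrt\rho\,Dz^2\le1.5\sqrt D\,z .
$$

Thus $\|e'+e''\|\le19\sqrt D\,z\le\sqrt\Gamma z<1$, which proves (6).

**Proof of (7).** Choose $\phi'\in\mathcal N$ with $\|W_0(\phi-\phi')\|\le2^{-J}\le z$. Put $g=\nabla F_h(W_0\phi)$ and $g'=\nabla F_h(W_0\phi')$. Lemma 2(1) gives $\|g-g'\|\le2Hz$ and $\|g\|\le\mathrm{sd}_P(V^\star_{h+1})\le H/2$. By (11),

$$
|\langle g,e'\rangle|\le\|g'\|\beta z+2Hz\|e'\|\le\beta z\,\mathrm{sd}_P(V_{h+1}^\star)+70H\sqrt D\,z^2 .
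$$

We also have $|\langle g,e''\rangle|\le24H\sqrt\rho\,Dz^2$. Finally, by Lemma 2(1),

$$
|F_h(\tilde\eta)-F_h(\eta_{sa})-\langle g,e'+e''\rangle|\le H\|e'+e''\|^2\le361HDz^2 .
$$

The three quadratic terms total at most $455H\rho Dz^2\le\frac12H\Gamma z^2$. ∎

## Appendix C. Regret guarantee proof

### C.1 Preliminary lemmas

Fix an episode $k$, condition on the history through $s_1^k$, and drop the index $k$. Whether (6) and (7) hold in this episode is determined by that history. In Lemmas 6 and 7 we assume that they do.

For a known pair and any $f:\mathcal S\to[0,H]$, (6) and Lemma 2 imply

$$
|(\tilde P-P)f|\le\sqrt\Gamma z\,\mathrm{sd}_P(f)+H\Gamma z^2,\qquad
|\mathrm{sd}_{\tilde P}(f)-\mathrm{sd}_P(f)|\le\tfrac12H\sqrt\Gamma z .\tag{12}
$$

**Lemma 6 (Optimism).** *$V_h\ge V_h^\star$ for all $h$.*

*Proof.* We first show that $V\mapsto\tilde PV+\mathrm{bonus}(V)$ is monotone. If $0\le V\le V'\le H$, then

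$$
\mathrm{Var}_{\tilde P}(V)-\mathrm{Var}_{\tilde P}(V')\le-2\,\mathrm{Cov}_{\tilde P}(V,V'-V)\le2H\,\tilde P(V'-V).
$$

As a function of the variance, the bonus is nondecreasing and $1/(2H)$-Lipschitz. Monotonicity follows.

By (7), (12) and $\beta\le\sqrt\Gamma$, every known pair satisfies

$$
\tilde PV^\star_{h+1}+\mathrm{bonus}(V_{h+1}^\star)\ge PV^\star_{h+1}.
$$

All other pairs have $Q_h=H$. Backward induction on $h$ completes the proof. ∎

Write $z_h=z(s_h,a_h)$. Let $\mathcal U=\mathbb E\min\{1,\sum_hz_h^2\}$, where the expectation is over a trajectory of $\pi$ in the true MDP. Let $\mathrm{Var}^\pi$ be the variance of its return.

**Lemma 7 (One episode).** *$(V_1^\star-V_1^\pi)(s_1)\le4\beta\sqrt{\mathcal U\,\mathrm{Var}^\pi}+42H\Gamma\,\mathcal U$.*

*Proof.* Let $\tau$ be the first $h$ with $\Gamma\sum_{i\le h}z_i^2\ge1$, or $H+1$ if there is none. The event $\{h<\tau\}$ is determined before $s_{h+1}$ is drawn, and on it $(s_h,a_h)$ is known. Since $\Gamma\ge1$,

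$$
\mathbb E\sum_{h<\tau}z_h^2\le\mathcal U,\qquad\Pr(\tau\le H)\le\Gamma\,\mathcal U .\tag{13}
$$

Put $X_h=V_h-V_h^\star$ and $Y_h=V_h-V_h^\pi$. By Lemma 6, both take values in $[0,H]$. Below, $P$, $\tilde P$ and $\mathrm{sd}=\mathrm{sd}_P$ refer to the pair $(s_h,a_h)$.

For $h<\tau$, apply (7) to $V^\star_{h+1}$, and apply (12) to $X_{h+1}$ and $V_{h+1}$. This gives

$$
\begin{aligned}
V_h(s_h)-r(s_h,a_h)-PV_{h+1}
&\le(\tilde P-P)V^\star_{h+1}+(\tilde P-P)X_{h+1}+\mathrm{bonus}(V_{h+1})\\
&\le\beta z_h\big(\mathrm{sd}\,V^\star_{h+1}+\mathrm{sd}\,V_{h+1}\big)+\sqrt\Gamma z_h\,\mathrm{sd}\,X_{h+1}+4H\Gamma z_h^2\\
&\le2\beta z_h\,\mathrm{sd}\,V^\pi_{h+1}+2\sqrt\Gamma z_h\big(\mathrm{sd}\,X_{h+1}+\mathrm{sd}\,Y_{h+1}\big)+4H\Gamma z_h^2\\
&=:\zeta_h .
\end{aligned}
$$

The last inequality uses $V=V^\pi+Y$, $V^\star=V^\pi+Y-X$ and $\beta\le\sqrt\Gamma$.

By the Bellman equations, both $f=X$ and $f=Y$ satisfy

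$$
f_h(s_h)-Pf_{h+1}\le\zeta_h\qquad\text{for }h<\tau.\tag{14}
$$

Let $S=\mathbb E\sum_{h<\tau}\zeta_h+H\Pr(\tau\le H)$, which is finite. Telescoping (14) for $f=Y$, with $Y_{H+1}=0$, gives

$$
(V_1^\star-V_1^\pi)(s_1)\le Y_1(s_1)\le S .
$$

Since $\zeta_h\ge0$, (14) also gives $f_h(s_h)^2-(Pf_{h+1})^2\le2H\zeta_h$. Hence, for $f\in\{X,Y\}$,

$$
\mathbb E\sum_{h<\tau}(\mathrm{sd}\,f_{h+1})^2
=\mathbb Ef_\tau(s_\tau)^2-f_1(s_1)^2+\mathbb E\sum_{h<\tau}\big(f_h(s_h)^2-(Pf_{h+1})^2\big)\le2HS .
$$

By the law of total variance, $\mathbb E\sum_{h\le H}(\mathrm{sd}\,V_{h+1}^\pi)^2=\mathrm{Var}^\pi$. Cauchy–Schwarz and (13) now yield

$$
S\le2\beta\sqrt{\mathcal U\,\mathrm{Var}^\pi}+4\sqrt{2H\Gamma\,\mathcal US}+5H\Gamma\,\mathcal U .
$$

The middle term is at most $S/2+16H\Gamma\,\mathcal U$. Rearranging proves the lemma. ∎

**Lemma 8 (Potential).** *With probability at least $1-\delta/10$, $\sum_k\mathcal U_k\le24d_\phi\iota^2$.*

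*Proof.* Let $x_{j,k}$ be the sum of $z_h^2$ over the steps of episode $k$ that join layer $j$. By (4), and since $\det(I+A)\ge1+\mathrm{tr}A$ for $A\succeq0$,

$$
\det\Lambda_{j,k+1}\ge(1+x_{j,k}/4)\det\Lambda_{j,k}.
$$

For $x\ge0$ we have $\min\{1,x\}\le5\log(1+x/4)$. So (8) gives $\sum_k\min\{1,x_{j,k}\}\le10d_\phi\iota$. Steps of level $J$ contribute at most $T4^{-J}\le1$ in total.

Let $\hat{\mathcal U}_k$ be the realized value of $\min\{1,\sum_hz_h^2\}$ in episode $k$. Summing over the layers gives $\sum_k\hat{\mathcal U}_k\le1+10d_\phi\iota^2$.

Conditionally on the history through $s_1^k$,

$$
\mathbb Ee^{-\hat{\mathcal U}_k}\le1-(1-e^{-1})\,\mathcal U_k\le e^{-\mathcal U_k/2}.
$$

By Ville's inequality, $\sum_k\mathcal U_k\le2\sum_k\hat{\mathcal U}_k+2\iota$, except with probability $e^{-\iota}\le\delta/10$. ∎

### C.2 Regret proof

*Proof of Theorem 2.* Work on the events of Theorem 1 and Lemma 8. Sum Lemma 7 over the episodes and apply Cauchy–Schwarz:

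$$
\mathcal R(K)\le4\beta\sqrt{24d_\phi\iota^2\,\mathrm{Var}_K}+1008\,H\Gamma d_\phi\iota^2 .\tag{15}
$$

Substituting $\beta$ and $\Gamma$ gives the result. ∎

*Proof of Proposition 4.* Here $y_t=\eta_t+\varepsilon_t$ with $\varepsilon_t\sim N(0,I)$ for every $t$. Thus $e''=0$, and Lemma 3 is not needed. The moment bound of Lemma 4 holds for all real $a$. So Lemma 5 holds without truncation, and hence without any condition on the layer.

Let $n=d_\phi+d_s$. Repeat the proof of Lemma 5 with $\theta_0=\frac13\sqrt{n\iota}$, and with $4n\iota$ in place of $4d_\phi\iota$. This gives the bound $51\sqrt{n\iota}$, with failure probability at most $e^{-3n\iota}$.

Apply this to every layer and to a $\frac12$-net of the unit sphere of $\mathbb R^{d_s}$ with at most $5^{d_s}$ points. The total failure probability is at most $\delta/10$, and we obtain

$$
\|e'\|\le104\sqrt{n\iota}\,z\le17.5\sqrt D\,z .
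$$

So (11) holds for the new $D$, and we still have $\beta\le17.5\sqrt D$. The remainder of B.5 and all of C.1 apply unchanged. The claim follows from (15). ∎

## Appendix D. Lower bound proof

We embed $m$ linear bandits, one in each of $m$ rows of $W_0$. An episode spent in one bandit reveals only an $O(1/\rho)$ fraction as much about each of the others.

### D.1 The exponential family

Choose a smooth function $U$ with $U(0)=U'(0)=0$ and $1\le U''\le\rho$. Require $U''=1$ on $[-1,\infty)$ and $U''=\rho$ on $(-\infty,-2]$. Let $\nu_\eta\propto e^{\eta x-U(x)}$ on $\mathbb R$.

Take $\mathcal S=\mathbb R^{d_\psi}$, $\psi(s)=s$ and $q(s)=e^{-\sum_iU(s_i)}$. Then $P_\eta=\bigotimes_i\nu_{\eta_i}$, and Assumption 1 holds. We check Assumption 2.

- Since $C=I$, we may take $\alpha_1=1$ and $B_c=0$.
- The Brascamp–Lieb inequality [6] states that $\mathrm{Var}_{\nu_\eta}(x)\le\mathbb E_{\nu_\eta}[1/U''(x)]$. So (D) holds for all $\eta$, with $\kappa=1$.
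- For (A) we use a known shift argument (see [2]). Since $U(x+\theta)\le U(x)+\theta U'(x)+\rho\theta^2/2$, a change of variables gives $\mathbb E_{\nu_\eta}e^{\theta(\eta-U'(x))}\le e^{\rho\theta^2/2}$. So we may take $B_\psi=\rho$.

Thus $\bar\rho=\rho$, and Lemma 1 gives $\mathrm{Var}_{\nu_\eta}(x)\ge1/\rho$ for every $\eta$. When $\rho=1$, the family is Gaussian.

Let $p(\eta)=\nu_\eta(x>0)$. Then $p'(\eta)=\mathrm{Cov}_{\nu_\eta}(1\{x>0\},x)$, so

$$
\nu_\eta([1,2])\,\nu_\eta([-1,0])\le p'(\eta)\le\sqrt{p(\eta)} .
$$

For the lower bound, write the covariance as $\mathbb E[(x-x')1\{x>0\ge x'\}]$ with an independent copy $x'$. The upper bound is Cauchy–Schwarz.

We have $U(x)\ge x^2/2$, with equality on $[-1,\infty)$. On that interval, the density of $\nu_\eta$ is therefore at least that of $N(\eta,1)$. Hence there is an absolute constant $c_1\in(0,1)$ such that $p'\ge c_1$ on $[-1,1]$.

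Set $\epsilon=(c_1/(4\rho H))^2$ and $M=\rho(4+\epsilon^{-1/2})$. The mean of $\nu_0$ lies in $[-1,1]$, since $\mathbb E_{\nu_0}x^2\le\mathbb E_{\nu_0}[xU'(x)]=1$. The mean of $\nu_\eta$ increases in $\eta$ at rate at least $1/\rho$. The Chebyshev and Brascamp–Lieb inequalities then give $\nu_M(x\le0)\le\epsilon$ and

$$
\nu_\eta(x>-2)\le\epsilon,\qquad\mathrm{Var}_{\nu_\eta}(x)\le\frac1\rho+\epsilon\le\frac2\rho\qquad\text{for all }\eta\le1-M .\tag{16}
$$

### D.2 MDP construction

Let $d=d_\phi-4$, $\mathcal A=\{\pm1\}^d$ and $\gamma=\frac14\sqrt{m/K}$. Then $\gamma d\le1$.

Call a state $s$ *good* if $\max_{i\le m}s_i>0$. The reward is $1$ at good states and $0$ elsewhere. The initial states cycle through the points $x_j=-j\mathbf 1$, for $j=1,\dots,m$. The features are

$$
\phi(x_j,a)=(a,1,j,j^2,0),\qquad\phi(s,a)=(\mathbf 0,0,0,0,\pm1)\quad\text{for all other }s,
$$

where the sign is $+$ exactly when $s$ is good.

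An instance is indexed by $\omega=(\omega_1,\dots,\omega_m)\in\mathcal A^m$. For $i\le m$, row $i$ of $W_0$ is

$$
(\gamma\omega_i,\,-Mi^2,\,2Mi,\,-M,\,M).
$$

The other rows vanish. All norms are polynomial in $d_\phi$, $\rho$ and $H$. From $(x_j,a)$, coordinate $i\le m$ has natural parameter

$$
\eta_i=\gamma\langle\omega_i,a\rangle-M(i-j)^2 .
$$

In particular, $|\eta_j|\le1$, and $\eta_i\le1-M$ for $i\ne j$.

### D.3 Proof of Theorem 3

**Regret in one episode.** After the first step, the points $x_j$ are almost surely not visited. The indicator of a good state is then a two-state Markov chain that does not depend on the actions. Its two switching probabilities sum to some $\upsilon\le2m\epsilon\le1/(2H)$. Being at a good state at step 2 therefore adds

$$
\sum_{h=0}^{H-2}(1-\upsilon)^h\ge\frac H4
$$

to the expected return.

From $(x_j,a)$, the probability of a good state is $\Pi(\eta)=1-\prod_{i\le m}(1-p(\eta_i))$. By (16) and the bounds on $p'$, for all $a\in[-1,1]^d$,

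$$
\partial_j\Pi\ge c_1(1-m\epsilon)\ge\tfrac34c_1,\qquad\sum_{i\ne j}|\partial_i\Pi|\le m\sqrt\epsilon\le\tfrac14c_1 .
$$

Suppose that $a\in\mathcal A$ differs from $\omega_j$ in $n$ coordinates, and move it linearly to $\omega_j$. This raises $\eta_j$ by $2\gamma n$ and changes each other $\eta_i$ by at most $2\gamma n$. So $\Pi$ rises by at least $c_1\gamma n$. The action $a$ therefore incurs regret at least $c_1\gamma nH/4$.

**Information.** Let $\omega$ and $\omega'$ differ only in coordinate $l$ of $\omega_i$. Only the first transition of each episode distinguishes them. There, $\eta_i$ differs by $2\gamma$.

The divergence $\mathrm{KL}(\nu_\eta\Vert\nu_{\eta'})$ is at most $\frac12(\eta-\eta')^2$ times the largest variance between $\eta$ and $\eta'$. At most $2K/m$ episodes start at $x_i$, and each contributes at most $2\gamma^2$. By (16), every other episode contributes at most $4\gamma^2/\rho$. By the chain rule, the divergence between the laws of the full histories is at most

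$$
\frac{4\gamma^2K}m+\frac{4\gamma^2K}\rho\le\frac{8\gamma^2K}m=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

**Averaging.** Draw $\omega$ uniformly. In an episode that starts at $x_i$, each coordinate of the first action then disagrees with $\omega_i$ with probability at least $1/4$. The expected regret, averaged over $\omega$, is at least

$$
K\cdot\frac d4\cdot\frac{c_1\gamma H}4=\frac{c_1}{64}\,dH\sqrt{mK}\ge\frac{c_1}{320}\,d_\phi\sqrt{mHT}.
$$

Some $\omega$ attains at least this average. ∎
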